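# On Labels as Loop Invariants in Parameterized Dynamic Logic: Dichotomies for Affine Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Zhang's parameterized dynamic logic DLp, a loop can be verified by generalizing its symbolic configuration, or *label*, until one iteration leads to a substitution instance of it. We ask when such labels can replace loop invariants entirely, so that no cut is needed. We consider guard-free loops with integer affine updates, polynomial labels, and polynomial equations as postconditions. Validity is decidable in this setting.

For loops with one branch we give a complete answer. If no eigenvalue of the update is an algebraic unit of infinite order, every valid claim has a cut-free cyclic proof. Otherwise cut-free provability is undecidable, even among valid claims with one fixed postcondition, which may mention variables that the loop leaves unchanged.

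Over the rationals, the same alternative between completeness and undecidability holds for every loop with nonsingular branches, when copies of the loop are run in lockstep. We identify the boundary when the branches are unimodular or generate a virtually solvable group. A counting argument over finite fields shows that the determinant invariant of the guard-free extended Euclidean algorithm has no cut-free proof, although a single label describes exactly the integer matrices of determinant one.

## 1 Introduction

A proof about a loop usually rests on an invariant, a formula that every iteration preserves. In a sequent calculus this formula enters through a cut. Cyclic proofs offer a second mechanism: execute the loop symbolically, and stop when the current goal is an instance of an earlier one.

The logic DLp of Zhang [20] is built around this mechanism. Its formulas $\sigma:[\alpha]\phi$ carry a label $\sigma$ that records the symbolic state, and its rule (Sub) generalizes labels. Zhang observes that a generalized label does the work of a loop invariant [20, Section 7.2]. In his main case study, the formula for a sum is stored in the label, and cuts serve only to manage the loop guard.

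This suggests a way to search for proofs. Instead of guessing equations that the reachable states satisfy, one guesses a parametrization of these states and an update of its parameters. It is then important to know when such a search can succeed.

**In this paper** we study this question for guard-free integer affine loops, polynomial labels and equational postconditions. The invariant method is complete and effective for these loops. The power of labels turns out to depend on the arithmetic of the loop:

1. For a loop with one branch, labels suffice for all valid claims exactly when no eigenvalue is a unit of infinite order.
2. For every other such loop, no algorithm decides which valid claims they suffice for.
3. Over $\mathbb Q$, this dichotomy extends to lockstep executions of all loops with nonsingular branches. We give an explicit criterion in the unimodular and virtually solvable cases.

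Cut elimination is known to fail in other cyclic systems [5, 15], where the failure is shown by particular counterexamples. To our knowledge, no earlier work classifies the loops for which it holds. Section 8 gives a detailed comparison.

## 2 An Overview

### 2.1 Labels in Place of Invariants

Consider the summation loop of [20, Section 6.1] without its guard:
$$\big((n,s):=(n-1,\ s+n)\big)^*.$$
Starting from $n=N$ and $s=0$, it maintains $2s=N(N+1)-n(n+1)$. Zhang's label
$$\{n\mapsto N-m,\ \ s\mapsto (2N-m+1)m/2\}$$
proves this without cuts. The initial state is its instance at $m=0$, the equation holds identically in $m$, and one iteration has the effect of the substitution $m\mapsto m+1$. We show that every cut-free proof amounts to a finite family of labels with these three properties (Lemma 4.2).

### 2.2 Loops with One Branch

The Fibonacci loop $((x,y):=(y,x+y))^*$, started at $(0,1)$, maintains Cassini's identity $(y^2-xy-x^2)^2=1$. The left side is a product of linear forms over $\mathbb Q(\sqrt5)$. Hence every polynomial label satisfying the identity is constant, and finitely many such labels cannot cover the run.

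The cause is that the golden ratio is a unit. Theorem 4.4 says that units are the only obstruction. For example, every valid claim about $((x,y):=(y,3x+y))^*$ has a cut-free proof, although its eigenvalues are irrational and its runs grow exponentially.

The obstruction also yields undecidability. In a cut-free proof about the Fibonacci loop, some label must let $(y^2-xy-x^2)^2$ vary, although it is constant on the run. A postcondition can be designed so that this is possible only if a given Diophantine equation has a solution.

### 2.3 Loops with Several Branches

With branching, the reachable states may have a polynomial parametrization and still admit no cut-free proof. The reason is that (Sub) also requires a polynomial *update of the parameters*. We prove that if a polynomial matrix $P$ of nonzero constant determinant satisfies $P\circ\xi=BP$, with $\xi$ polynomial and $B$ constant, then $B$ is unipotent (Theorem 7.3).

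### 2.4 Main Contributions & Content Structure

Our contributions are:

- a normal form for cut-free DLp proofs of equational claims about affine loops;
- a classification of the loops with one branch, over $\mathbb Z$ and over $\mathbb Q$;
- a dichotomy over $\mathbb Q$ for lockstep executions of loops with nonsingular branches, with an explicit boundary in the unimodular and virtually solvable cases;
- the unipotence theorem just described.

Section 3 fixes the setting. Section 4 states the main theorems and Section 5 illustrates them. Sections 6 and 7 prove the positive and negative parts. Sections 8 and 9 discuss related and future work. Appendix A contains the remaining proofs.

## 3 Prerequisites: DLp & Affine Loops

We use the instantiation of DLp for regular programs [20, Section 6.3], with polynomial expressions and simultaneous assignments. Values range over $R$, which is $\mathbb Z$ or $\mathbb Q$. A statement that does not specify $R$ holds for both.

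**Labels.** A *state* is a valuation in $R^n$ of the program variables $x_1,\dots,x_n$. An *$R$-polynomial* is a polynomial in parameters $t_1,t_2,\dots$, with rational coefficients, that takes values in $R$ at arguments in $R$. Thus $t(t+1)/2$ is a $\mathbb Z$-polynomial.

A *label* is an $n$-tuple of $R$-polynomials, and states are the constant labels. A label mapping evaluates the parameters in $R$. A *substitution* $\xi$ replaces each parameter by an $R$-polynomial, and $\sigma\circ\xi$ is an *instance* of $\sigma$.

Substitutions are defined abstractly in [20]: they are the maps $\eta$ on labels such that for each label mapping $\mathfrak m$ there is a label mapping $\mathfrak m'$ with $\mathfrak m\circ\eta=\mathfrak m'$. Here the two notions agree. Indeed, let $\xi_i$ be the first entry of $\eta(t_i,0,\dots,0)$. If $\mathfrak m$ is evaluation at $a$, then $\mathfrak m'$ must be evaluation at $\xi(a)$. So $\eta(\sigma)=\sigma\circ\xi$.

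**Definition 3.1 (Affine Loops & Claims).** An *affine loop* is a program
$$L=_{df}\big(x:=F_1(x)\ \cup\cdots\cup\ x:=F_r(x)\big)^*,\qquad F_i(x)=A_ix+c_i,$$
where $x=(x_1,\dots,x_d)$ and all $A_i,c_i$ have integer entries. The variables $x_{d+1},\dots,x_n$ are *idle*, and each $F_i$ acts on them as the identity. A *claim* about $L$ is a sequent
$$\cdot\Rightarrow\sigma_0:[L](f=0),$$
for any $n\ge d$, any label $\sigma_0$ and any $f\in\mathbb Z[x_1,\dots,x_n]$.

Let $S$ be the monoid generated by the $F_i$. The claim is *valid* if $f\circ w\circ\sigma_0$ is the zero polynomial for all $w\in S$. A conjunction of equations stands for the single equation obtained by clearing denominators and summing squares. We often omit "$\cdot\Rightarrow$".

**Proofs.** The *successors* of $\sigma:[\alpha]\phi$ are the formulas $\sigma':[\alpha']\phi$ given by the transitions $(\alpha,\sigma)\longrightarrow(\alpha',\sigma')$. For the terminal program $\downarrow$, the only successor of $\sigma:[\downarrow]\phi$ is $\sigma:\phi$. We need two facts about the transition rules for our programs:

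- Taking successors commutes with substitution.
- Repeatedly taking successors of $\sigma:[L]\phi$ gives a finite tree with the leaves $\sigma:\phi$ and $F_i\circ\sigma:[L]\phi$ for $1\le i\le r$. We call this *unfolding* $L$.

Proofs use the kernel rules of [20, Table 2]. In a cut-free proof of a claim the left sides stay empty, and only the following rules can occur:

- $([\alpha]R)$ and $([\downarrow])$ replace a formula by its successors, one in each premise.
- (Sub) derives $\cdot\Rightarrow\Delta\circ\xi$ from $\cdot\Rightarrow\Delta$.
- (Ter) closes a valid sequent without modalities.
- Weakening and contraction act on the right side.

A proof is a finite tree in which each open leaf, or *bud*, is linked to an identical ancestor. Every infinite path must have a tail along which some trace of formulas is the target of $([\alpha]R)$ infinitely often.

With cuts the situation is simple. The next proposition puts the linear-algebra method of [14] into DLp form. It is proved in Appendix A.

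**Proposition 3.2.** *Validity of claims is decidable. Every valid claim has a proof whose cut formulas are labeled polynomial equations.*

## 4 Cut-free Proofs and Label-completeness

### 4.1 Closed Families of Labels

**Definition 4.1 (Certificates).** A finite set $\mathcal F$ of labels is *closed* if, for every $\sigma\in\mathcal F$ and every $i$, the label $F_i\circ\sigma$ is an instance of a member of $\mathcal F$. It is a *certificate* for $\sigma_0:[L](f=0)$ if, in addition, $\sigma_0$ is an instance of a member and $f\circ\sigma=0$ for all $\sigma\in\mathcal F$.

**Lemma 4.2.** *A claim has a cut-free proof if and only if it has a certificate.*

The proof, in Appendix A, accounts for contraction and for uses of (Sub) in the middle of an iteration. Certificates can be enumerated together with their substitutions, so cut-free provability is recursively enumerable.

Suppose $\sigma_0$ is a state. Call a certificate *trim* if each member has a reachable state among its instances. Deleting the other members turns any certificate into a trim one. Indeed, if $\sigma(a)$ is reachable and $F_i\circ\sigma=\sigma'\circ\xi$, then $\sigma'(\xi(a))$ is reachable.

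### 4.2 The Main Theorems

**Definition 4.3.** A loop $L$ is *label-complete* if every valid claim about it has a cut-free proof.

It is *label-hard* if there are a fixed list of idle variables, a fixed equation $\phi$, and a computable sequence of integer states $v_0,v_1,\dots$ such that all claims $v_j:[L]\phi$ are valid and
$$\{j\mid v_j:[L]\phi\text{ has a cut-free proof}\}$$
is $\Sigma^0_1$-complete.

A *unit* is an algebraic integer whose inverse is an algebraic integer.

**Theorem 4.4 (One Branch).** *Let $L=(x:=Ax+c)^*$ be an affine loop, over $\mathbb Z$ or $\mathbb Q$. If no eigenvalue of $A$ is a unit of infinite order, then $L$ is label-complete. Otherwise $L$ is label-hard.*

The criterion is decidable. It asks that every monic irreducible factor of the characteristic polynomial with constant term $\pm1$ be cyclotomic.

**Definition 4.5 (Lockstep Loops & Unit Factors).** The *lockstep loop* $L^{[k]}$ acts on $k$ copies of $x$ and applies the same branch to all of them in each iteration.

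Suppose all $A_i$ are nonsingular. A *unit factor* of $L$ is a quotient $W=W_2/W_1$ of subspaces of $\mathbb Q^d$, both invariant under all $A_i$, such that:

1. $W$ is irreducible over $\mathbb Q$;
2. every $A_i$ has determinant $\pm1$ on $W$;
3. the $A_i$ generate an infinite group on $W$.

Claims about $L^{[k]}$ express relations among $k$ runs of $L$ that follow the same path.

**Theorem 4.6 (Several Branches).** *Let $L$ be an affine loop in which all $A_i$ are nonsingular. Let $H$ be the group of affine maps of $\mathbb Q^d$ generated by the $F_i$.*

**(a)** *Over $\mathbb Q$, either every $L^{[k]}$ is label-complete, or $L^{[d+1]}$ is label-hard.*

**(b)** *If $L$ has a unit factor, then $L^{[d+1]}$ is label-hard over $\mathbb Z$ and over $\mathbb Q$.*

**(c)** *If $L$ has no unit factor, then every $L^{[k]}$ is label-complete in each of the following cases:*

1. *$H$ is virtually solvable and $R=\mathbb Q$;*
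2. *$H$ is abelian;*
3. *every $A_i$ has determinant $\pm1$.*

## 5 Case Studies

### 5.1 A Pell Loop

Let $L=((x,y):=(3x+4y,\ 2x+3y))^*$, with an idle variable $z$ and the initial state $(1,0,1)$. Its eigenvalues are the units $3\pm2\sqrt2$.

The postcondition $z=1$ has the certificate $\{(s,t,1)\}$. The postcondition $x^2-2y^2=z^2$ has the certificate consisting of
$$\sigma_\pm=\big(s^2+2t^2,\ \ 2st,\ \ \pm(s^2-2t^2)\big),$$
because one iteration turns $\sigma_\pm(s,t)$ into $\sigma_\mp(s+2t,\ s+t)$.

Their conjunction has no certificate. A label with $(x+\sqrt2y)(x-\sqrt2y)=1$ has constant $x$ and $y$, while the run visits infinitely many states. So the postconditions with cut-free proofs are not closed under conjunction, and there is no strongest one.

### 5.2 The Extended Euclidean Algorithm

Let the state be a $2\times2$ matrix $X$, initially $I$. Let the two branches subtract one row from the other. This is the cofactor part of the subtractive Euclidean algorithm, and it maintains $\det X=1$.

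Each branch alone gives a label-complete loop, by Theorem 4.4. But the product of the two branches is left multiplication by $\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$, whose eigenvalues are not roots of unity. By Theorem 7.3, the postcondition $\det X=1$ has no certificate.

The same holds if we add the two inverse branches. The reachable states then form $\mathrm{SL}_2(\mathbb Z)$, which is exactly the set of integer instances of one polynomial matrix, by a theorem of Vaserstein [19]. So even a label that describes the reachable states exactly need not give a cut-free proof.

This example also shows why Theorem 4.6(b) uses lockstep. The loop on a single column has a unit factor, yet it is label-complete. Take a valid claim. If its initial column is identically zero, the initial label is a certificate. Otherwise the column is nonzero for a Zariski-dense set of parameter values. For these values its orbit is dense in the plane, since the branches generate a Zariski-dense submonoid of $\mathrm{SL}_2$. Replacing the column by two fresh parameters therefore gives a certificate.

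## 6 Analysis of Label-completeness

**Main Idea for Proving Label-completeness.** We cover the Zariski closure of $S$ by a closed family. Unipotent parts of the updates have polynomial closed forms. Semisimple parts are represented by monomials in new parameters. The absence of units allows these monomials to be chosen without negative exponents.

### 6.1 Universal Families

An affine map of $R^d$ is determined by its values at $0$ and at the $d$ standard basis vectors. We may therefore identify a state of $L^{[d+1]}$ with an affine map $X$, written as a $(d+1)\times(d+1)$ matrix with last row $(0,\dots,0,1)$. This change of coordinates is invertible over $\mathbb Z$. The branches act by $X\mapsto F_iX$.

**Definition 6.1.** A *universal family* for $L$ is a closed family of such matrix labels that has $I$ as an instance of a member, and whose members satisfy every polynomial equation that holds on $S$.

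**Lemma 6.2.** *If $L$ has a universal family, then every $L^{[k]}$ is label-complete.*

*Proof.* Take a valid claim with postcondition $f=0$ and initial label $(\sigma_1(s),\dots,\sigma_k(s),y(s))$, where $y$ is the idle part. For each member $P(t)$ of the universal family, with $t$ disjoint from $s$, form
$$\big(P(t)\sigma_1(s),\ \dots,\ P(t)\sigma_k(s),\ y(s)\big).$$
These labels form a closed family that has the initial label as an instance. For each value of $s$, the polynomial $X\mapsto f(X\sigma_1(s),\dots,X\sigma_k(s),y(s))$ vanishes on $S$, and hence on $P(t)$. So the family is a certificate. ∎

A universal family over $\mathbb Z$ is also one over $\mathbb Q$.

When all $A_i$ are nonsingular, let $G$ be the Zariski closure of $H$ in $\mathrm{GL}_{d+1}$. Then
$$\text{every polynomial that vanishes on }S\text{ vanishes on }G.\tag{1}$$
To see this, let $Z$ be the closure of $S$ in the space of complex matrices. The chain of closed sets $Z\supseteq F_iZ\supseteq F_i^2Z\supseteq\cdots$ stabilizes. Thus $F_iZ=Z$ for all $i$, and $H\subseteq Z$.

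### 6.2 Labels for Solvable Groups

The arithmetic is contained in the next lemma, proved in Appendix A. The *weights* of a torus $\Theta\subseteq\mathrm{GL}_m$ are the characters by which it acts on its joint eigenspaces.

**Lemma 6.3 (Toric Labels).** *Let $\Theta\subseteq\mathrm{GL}_m$ be a torus defined over $\mathbb Q$. Let $\theta_1,\dots,\theta_s\in\Theta(\mathbb Q)$ have algebraic integers as eigenvalues. Suppose each nontrivial weight takes a non-unit value on some $\theta_i$.*

*Then there are an integer $h\ge1$, a matrix $\tau(t)$ over $\mathbb Q[t]$, an integer point $t^0$, and nonsingular integer matrices $C_1,\dots,C_s$ such that*
$$\tau(t^0)=I,\qquad \theta_i^h\,\tau(t)=\tau(C_it),$$
*and every polynomial that vanishes on $\Theta$ vanishes on $\tau(t)$.*

*Proof of Theorem 4.6(c), case 1.* The identity component $G^\circ$ is solvable. By the structure theorem for connected solvable groups [2], $G^\circ=G_u\rtimes\Theta$ with $G_u$ unipotent and $\Theta$ a torus, both defined over $\mathbb Q$. Let $\pi:G^\circ\to\Theta$ be the projection. An element $g$ has the same eigenvalues as $\pi(g)$. The map $\exp:\operatorname{Lie}G_u\to G_u$ is a polynomial bijection with a polynomial inverse.

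*Step 1: generators.* Put $H_0=H\cap G^\circ$. It is a normal subgroup of finite index in $H$, and it is dense in $G^\circ$. Choose $B_1,\dots,B_s\in S\cap H_0$ that generate a subgroup of finite index in $H$.

Such elements exist. The monoid $S$ maps onto the finite group $H/H_0$. So each coset has a representative $u\in S$, and there is $u'\in S$ with $u'u\in H_0$. Each Schreier generator $w^{-1}F_iu$ of $H_0$ equals $(w'w)^{-1}(w'F_iu)$, and both $w'w$ and $w'F_iu$ lie in $S\cap H_0$.

Put $\theta_j=\pi(B_j)$. Its eigenvalues are algebraic integers.

*Step 2: Lemma 6.3 applies.* Suppose a nontrivial weight $\chi$ takes unit values on all $\theta_j$. Every $\gamma\in H_0$ has a positive power in $\langle B_1,\dots,B_s\rangle$, so $\chi(\pi(\gamma))$ is a unit as well.

Refine $0\subset\mathbb Q^d\subset\mathbb Q^{d+1}$ to a composition series under $H$. The weight $\chi$ occurs in some factor $W$. This is not the top factor, on which $H$ acts trivially. The vectors of $W$ fixed by the normal subgroup $G_u$ form a nonzero invariant subspace, so $G_u$ acts trivially on $W$. Hence $H_0$ acts on $W$ through $\pi$ and is diagonalizable over $\overline{\mathbb Q}$.

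Consider the sum of those joint eigenspaces of $H_0$ on which all eigenvalues are units. It is nonzero, and it is stable under $H$ and under Galois conjugation. By irreducibility it is all of $W\otimes\overline{\mathbb Q}$. So $H_0$ has determinants $\pm1$ on $W$. Since the index is finite and determinants are rational, so does $H$. Finally, $\chi(\pi(H_0))$ is infinite, because $H_0$ is dense in $G^\circ$ and $\chi$ is nontrivial. Thus $W$ is a unit factor, a contradiction.

*Step 3: the family.* Take $h,\tau,C_j$ from Lemma 6.3, and put
$$P(y,t)=\exp(y)\,\tau(t),\qquad H_1=\{\gamma\in H_0\mid \pi(\gamma)\in\langle\theta_1^h,\dots,\theta_s^h\rangle\},$$
where $y$ ranges over $\operatorname{Lie}G_u$. The group $H_1$ has finite index in $H$.

Let $\gamma=u\theta\in H_1$, with $u\in G_u(\mathbb Q)$ and $\theta=\pi(\gamma)$. Then $\theta\tau(t)=\tau(Ct)$ for a product $C$ of matrices $C_j^{\pm1}$. Therefore
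$$\gamma P(y,t)=P\big(\log(u\,\theta\exp(y)\,\theta^{-1}),\ Ct\big),$$
which is an instance of $P$ over $\mathbb Q$.

Let $\gamma_1=I,\gamma_2,\dots,\gamma_l$ represent the left cosets of $H_1$. Each $F_i\gamma_a$ equals $\gamma_b\gamma$ for some $b$ and some $\gamma\in H_1$. So $\{\gamma_1P,\dots,\gamma_lP\}$ is closed. Also $P(0,t^0)=I$, and all members take values in the closure of $G$. By (1) the family is universal, and Lemma 6.2 applies. ∎

### 6.3 Integer Labels

*Proof of Theorem 4.6(c), case 2.* In the preceding proof take $B_i=F_i^e$, where $e=[H:H_0]$. Write $F_i^{eh}=\exp(y_i)\theta_i^h$, and choose coordinates on $\operatorname{Lie}G_u$ in which all $y_i$ are integer vectors. Since $G$ is commutative,
$$F_i^{eh}P(y,t)=P(y+y_i,\ C_it).$$
So the labels $F_1^{k_1}\cdots F_r^{k_r}P$ with $0\le k_i<eh$ form a universal family over $\mathbb Q$ whose substitutions have integer coefficients.

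It remains to clear denominators. Let $D$ be a common denominator of the coefficients of these labels. Replace each member $P'$ by the labels $P'(\rho+Dz)$, where $z$ is a tuple of parameters and $\rho$ ranges over the vectors with entries in $\{0,\dots,D-1\}$ for which $P'(\rho)$ is integral. The new labels have integer coefficients.

Suppose $F_iP'=P''\circ\xi$. Write $\xi(\rho+Dz)=\rho'+D\xi'(z)$, with $\rho'$ reduced modulo $D$ and $\xi'$ having integer coefficients. The matrix $P''(\rho')$ is integral, since it differs from $P''(\xi(\rho))=F_iP'(\rho)$ by an integer matrix. So the new family is closed. Reducing $(0,t^0)$ modulo $D$ shows that $I$ is still an instance. The family is therefore universal over $\mathbb Z$. ∎

*Proof of Theorem 4.6(c), case 3.* On each composition factor of $\mathbb Q^d$, the determinant of $A_i$ is an integer dividing $\det A_i=\pm1$. There is no unit factor, so $H$ acts on each factor through a finite group. The kernel $H_1$ of these actions has finite index and consists of simultaneously unitriangular matrices. It is thus finitely generated, torsion-free and nilpotent.

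By Hall's theorem [10], such a group has elements $u_1,\dots,u_k$ for which $P(t)=u_1^{t_1}\cdots u_k^{t_k}$ is a bijection $\mathbb Z^k\to H_1$, and multiplication is given by integer-valued polynomials in the exponents. The formula $u^t=\sum_j\binom tj(u-I)^j$ shows that $P$ is a label over $\mathbb Z$. For $\gamma\in H_1$, the label $\gamma P$ is an instance of $P$. The translates of $P$ by left coset representatives of $H_1$ form a universal family, by (1). ∎

*Proof of Theorem 4.4, first part.* Suppose first that $A$ is nonsingular. On an irreducible factor, $A$ acts as multiplication by an eigenvalue $\lambda$ on $\mathbb Q(\lambda)$. This is a unit factor exactly when $\lambda$ is a unit of infinite order. So case 2 above gives a universal family over $\mathbb Z$.

In general, let $M$ be the $(d+1)\times(d+1)$ matrix of the update. Let the columns of $J$ be a basis of the lattice $M^{d+1}\mathbb Z^{d+1}$. Then $M^{d+1}=JJ'$ and $MJ=JM'$ for integer matrices $J'$ and $M'$. The eigenvalues of $M'$ are the nonzero eigenvalues of $M$.

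By the first paragraph, the linear loop with matrix $M'$ has a universal family $\mathcal F$. Its members have zero translation part, so we regard them as matrices of the size of $M'$. Since $M^{d+1+j}=J(M')^jJ'$, the set
$$\{I,M,\dots,M^d\}\cup\{JPJ'\mid P\in\mathcal F\}$$
is a universal family for $L$. Apply Lemma 6.2. ∎

## 7 Analysis of Label-hardness

**Main Idea for Proving Label-hardness.** We find a polynomial $T$ that vanishes on all reachable states but is nonconstant on some label of every certificate. Pell equations in $T$ then force that label to contain integers that solve a Diophantine equation.

### 7.1 The Reduction

For $k\in\mathbb Z$ define $U_k,V_k\in\mathbb Z[u]$ by
$$U_k+V_k\,s=(u+s)^k,\qquad\text{where }s^2=u^2-1.$$
Then $U_{-k}=U_k$, $V_{-k}=-V_k$, $V_k(1)=k$, and $U_k(0)+V_k(0)\sqrt{-1}=(\sqrt{-1})^k$. The following is a version of Denef's lemma [7, 16]. Appendix A includes a proof.

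**Lemma 7.1.** *Let $u,a,b\in\mathbb Q[t_1,t_2,\dots]$, with $u$ nonconstant and $a^2-(u^2-1)b^2=1$. Then $a=\pm U_k(u)$ and $b=V_k(u)$ for some $k\in\mathbb Z$.*

**Lemma 7.2 (Reduction).** *Let $L$ be an affine loop, possibly with idle variables. Let $v$ be an integer state, and let $f,T$ be integer polynomials with $T(v)=0$. Assume:*

**(i)** *there are a label $\sigma$, having $v$ as an instance, and substitutions $\xi_i$ with*
$$f\circ\sigma=0,\qquad F_i\circ\sigma=\sigma\circ\xi_i,\qquad T\circ F_i\circ\sigma=T\circ\sigma;$$

**(ii)** *the claim $v:[L](f=0\wedge T=0)$ has no certificate.*

*Then $L$ is label-hard.*

*Proof.* By (i), both $f$ and $T$ vanish on every state reachable from $v$.

Fix a $\Sigma^0_1$-complete set $\Omega\subseteq\mathbb N$. Define integers $e_j,e_j'$ by $e_j+e_j'\sqrt2=(3+2\sqrt2)^j$. The $e_j$ are distinct, and $\{e_j\mid j\in\Omega\}$ is recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem [6], there is $Q_0\in\mathbb Z[e,z_1,\dots,z_m]$ such that $Q_0(e_j,\cdot)$ has a zero in $\mathbb Z^m$ exactly when $j\in\Omega$. Put $Q(e,b)=2^{\deg Q_0}Q_0(e,b/2)$.

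Add idle variables $e,e',q$ and $a_k,b_k$ for $1\le k\le m$. Let $\phi$ be
$$f=0\ \wedge\ e^2-2e'^2=1\ \wedge\ \bigwedge_{k=1}^m a_k^2-(T^2-1)b_k^2=1\ \wedge\ Q(e,b)=(T-1)q.$$
Let $v_j$ extend $v$ by
$$e=e_j,\quad e'=e_j',\quad a_k=1,\quad b_k=0,\quad q=-Q(e_j,0).$$
Every claim $v_j:[L]\phi$ is valid, since $f=T=0$ on the reachable states. We show that it has a certificate exactly when $j\in\Omega$.

*Suppose $Q_0(e_j,z)=0$ with $z\in\mathbb Z^m$.* Since $V_{2z_k}(1)=2z_k$, the quotient
$$g(u)=Q\big(e_j,V_{2z_1}(u),\dots,V_{2z_m}(u)\big)/(u-1)$$
lies in $\mathbb Z[u]$. Put $\hat T=T\circ\sigma$, and extend $\sigma$ by
$$e\mapsto e_j,\quad e'\mapsto e_j',\quad a_k\mapsto(-1)^{z_k}U_{2z_k}(\hat T),\quad b_k\mapsto V_{2z_k}(\hat T),\quad q\mapsto g(\hat T).$$
This label satisfies $\phi$ identically. It is closed through the same substitutions $\xi_i$, because $\hat T\circ\xi_i=\hat T$. At parameter values where $\sigma$ equals $v$, we have $\hat T=0$ and the extended label equals $v_j$. So it forms a certificate.

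*Conversely, take a trim certificate.* Suppose $T$ were constant on each member. It would then be zero on each member, and deleting the new variables would contradict (ii). So $\hat T=T\circ\sigma'$ is nonconstant for some member $\sigma'$.

In this member, $(e+\sqrt2e')(e-\sqrt2e')=1$ forces the entry $e$ to be constant. Lemma 7.1 gives $b_k=V_{n_k}(\hat T)$ for some integers $n_k$. Evaluate $\sigma'$ at a reachable instance. There $e=e_j$, $\hat T=0$ and $b_k=0$. So the constant $e$ is $e_j$, and every $n_k$ is even.

Since $\hat T$ is nonconstant, it equals $1$ at some complex point. At that point the last equation of $\phi$ gives $Q(e_j,n_1,\dots,n_m)=0$. Thus $(n_1/2,\dots,n_m/2)$ is an integer zero of $Q_0(e_j,\cdot)$, and $j\in\Omega$. ∎

*Proof of Theorem 4.4, second part.* Let $F(x)=Ax+c$, and let the eigenvalue $\lambda$ be a unit of infinite order. Take a nonzero row vector $a$ over $\mathbb Q(\lambda)$ with $aA=\lambda a$. The function
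$$\ell(x)=ax+ac/(\lambda-1)$$
satisfies $\ell\circ F=\lambda\ell$. Scale it so that its coefficients are algebraic integers. Let $N\in\mathbb Z[x]$ be the square of the product of its conjugates under the embeddings of $\mathbb Q(\lambda)$. Since $\lambda$ has norm $\pm1$, we have $N\circ F=N$.

Choose an integer state $v$ with $\ell(v)\ne0$, so that $N(v)\neq0$. Put $T=N-N(v)$ and let $f$ be the zero polynomial. Condition (i) holds for $\sigma=(t_1,\dots,t_d)$.

On a label satisfying $T=0$, the polynomial $\ell$ divides a nonzero constant, so it is constant. A certificate would thus allow $\ell$ only finitely many values on the run. But these values are $\lambda^j\ell(v)$ for $j\ge0$, and they are distinct. So (ii) holds, and Lemma 7.2 applies. ∎

### 7.2 An Obstruction from Finite Fields

**Theorem 7.3 (Unipotence).** *Let $B$ be a rational $m\times m$ matrix.*

1. *Let $P$ be an $m\times m$ matrix over $\mathbb Q[t_1,\dots,t_k]$ with nonzero constant determinant. If $BP=P\circ\xi$ for a substitution $\xi$, then $B$ is unipotent.*
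2. *Let $\mathcal F$ be a nonempty finite set of such matrices. If $BP$ is an instance of a member of $\mathcal F$ for each $P\in\mathcal F$, then all eigenvalues of $B$ are roots of unity.*

*Proof.* (1) By setting any other parameters to zero, we may assume $\xi_1,\dots,\xi_k\in\mathbb Q[t_1,\dots,t_k]$. Taking determinants gives $\det B=1$.

Let $p$ be a prime that exceeds the degrees of the $\xi_i$ and divides neither the numerator of $\det P$ nor any denominator in $B,P,\xi$. Reduce modulo $p$ and consider
$$\mathcal A=\mathbb F_p[t_1,\dots,t_k]\big/(t_1^p-\xi_1,\ \dots,\ t_k^p-\xi_k).$$
For a monomial order that refines total degree, the generators have the pairwise coprime leading monomials $t_i^p$. They therefore form a Gröbner basis, and $\dim_{\mathbb F_p}\mathcal A=p^k$.

Let $\mathbb F_{p^e}$ be a residue field of $\mathcal A$, and let $a$ be the image of $t$ in it. Write $(\cdot)^{(p)}$ for the entrywise $p$-th power. Then
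$$P(a)^{(p)}=P(a^{(p)})=P(\xi(a))=B\,P(a).$$
The entries of $B$ lie in $\mathbb F_p$, so applying this $e$ times gives $P(a)=B^eP(a)$. Since $P(a)$ is invertible, the order of $B$ modulo $p$ divides $e$.

Every composition factor of $\mathcal A$ as a module over itself is a residue field. Hence $p^k$ is a sum of such degrees $e$, and the order of $B$ modulo $p$ divides $p^k$. So $B$ is unipotent modulo $p$. Its characteristic polynomial is thus congruent to $(X-1)^m$ modulo infinitely many primes, and equals $(X-1)^m$.

(2) Choose $P_0,P_1,\dots$ in $\mathcal F$ with $BP_j$ an instance of $P_{j+1}$. Some member $P$ repeats. Then $B^lP$ is an instance of $P$ for some $l\ge1$, and (1) applies to $B^l$. ∎

*Proof of Theorem 4.6(b).* Let $W=W_2/W_1$ be a unit factor of dimension $m$. Let $\mathcal V$ be the space of affine maps whose linear parts preserve $W_1$ and $W_2$. For $X\in\mathcal V$, let $\bar X$ be the matrix induced on $W$ in a fixed basis. Extend $X\mapsto\bar X$ linearly to all affine maps.

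Some $w\in S$ has a matrix $\bar w$ with an eigenvalue that is not a root of unity. This follows from Burnside's trace argument. The matrices $\bar w$ preserve a lattice, so their traces are integers. If all eigenvalues were roots of unity, the traces would lie in $[-m,m]$. The span of the $\bar w$ is a simple algebra, since it acts faithfully and irreducibly, so its trace form is nondegenerate. Choose a basis $\bar w_1,\dots,\bar w_l$ of this algebra with $w_j\in S$. Each $\bar w$ is determined by the numbers $\operatorname{tr}(\bar w\bar w_j)$. The matrices $\bar w$ would then form a finite monoid of invertible matrices, hence a finite group. This contradicts the definition of a unit factor.

Now apply Lemma 7.2 to $L^{[d+1]}$. Take $v=I$, let $f=0$ express $X\in\mathcal V$, and let $T$ be $(\det\bar X)^2-1$ with denominators cleared.

For (i), parametrize the integer points of $\mathcal V$ by a lattice basis. Each branch acts on these parameters by an integer affine substitution and preserves $T$ on $\mathcal V$.

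For (ii), a certificate would give a finite set of polynomial matrices $\bar\sigma$ of determinant $\pm1$, closed under multiplication by $\bar w$ up to substitution. Theorem 7.3 excludes this. ∎

### 7.3 The General Dichotomy

*Proof of Theorem 4.6(a).* If $L$ has a universal family over $\mathbb Q$, Lemma 6.2 applies. Suppose it has none.

By Chevalley's theorem [2, Theorem 5.1], $G$ is the stabilizer of a line in a rational representation $\varrho$ of $\mathrm{GL}_{d+1}$, with the line and the representation defined over $\mathbb Q$. After dualizing, we may take the line to be spanned by the row vector $\mathbf e=(1,0,\dots,0)$, with $\varrho$ acting on the right. After multiplying by a power of the determinant, we may take $\varrho$ to be polynomial.

Put $p(X)=\mathbf e\,\varrho(X)=(p_0(X),\dots,p_m(X))$. Then:

- $p(I)=\mathbf e$;
- $p(F_iX)=\kappa_i\,p(X)$ for nonzero rationals $\kappa_i$;
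- an invertible $X$ lies in $G$ exactly when $p_1(X)=\dots=p_m(X)=0$.

Add idle variables $y_0,\dots,y_m$ to $L^{[d+1]}$. Put $v=(I,\mathbf e)$ and
$$T=(y_0-1)^2+y_1^2+\dots+y_m^2.$$
Let $f=0$ express $y_0\,p_j(X)=y_j\,p_0(X)$ for all $j$.

For condition (i) of Lemma 7.2, take the label $(X,\ s\,p(X))$, whose parameters are $s$ and the free entries of $X$. The substitution $(X,s)\mapsto(F_iX,\ s/\kappa_i)$ realizes the $i$-th branch. The polynomial $T$ is preserved because it involves only idle variables.

For (ii), suppose $v:[L^{[d+1]}](f=0\wedge T=0)$ has a certificate, and make it trim. In each member $y=\mathbf e$, so the matrix part $X(t)$ satisfies $p_j(X(t))=0$ for $j\ge1$. Its determinant is a nonzero polynomial, because $X(t)$ has an instance in $S$. Hence $X(t)\in G$ for a Zariski-dense set of $t$. By (1), the matrix parts form a universal family, a contradiction.

So $L^{[d+1]}$ is label-hard. ∎

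## 8 Related Work

**Labeled Cyclic Proofs.** The logic and the use of labels as invariants come from Zhang [20], who carries the approach over to process logic in [21]. The completeness theorem of [20] allows cuts and assumes "well-behaved" loops, whose labels can be generalized so that they recur. For our loops, with an empty context, the fully generic label always recurs. The difficulty studied here is to recur while keeping the postcondition true. We use neither the soundness theorem nor the completeness theorem of [20].

**Cut and Substitution in Cyclic Systems.** Oda, Brotherston and Tatsuta [15] refute cut elimination for cyclic proofs with inductive definitions. Das and Girlando [5] do so for a cyclic system for transitive closure logic. Saotome and Nakazawa [17] show that substitution is admissible in the former system when cut is present. We study the opposite exchange, in which substitution has to replace cut. Theorem 4.4 gives its exact boundary for a class of programs and shows undecidability everywhere beyond that boundary.

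**Polynomial Invariants and Parametrizations.** Polynomial equations can be checked for affine programs [14], and the strongest algebraic invariant can be computed [11, 1]. Closed forms of loops are studied in [12]. Galuppi and Stanojkovski [9] relate closures of cyclic matrix semigroups to toric varieties. A certificate needs more than a description of this closure: its parametrization must be polynomial, and the update must lift to the parameters. The monomials in Lemma 6.3 are in the spirit of Cox's homogeneous coordinates [4]. The contribution of that lemma is the integral lift of the update. Vaserstein [19] supplies the parametrization used in Section 5.2.

**Existence of Invariants.** Whether an invariant exists in a given domain is known as the Monniaux problem. It is undecidable for semilinear invariants of unguarded affine programs, but decidable for simple linear loops [8]. It is also undecidable for polyhedral invariants of programs over linear arithmetic [13]. For labels, undecidability already arises with a fixed one-branch loop that updates two variables, and a fixed postcondition.

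**Borrowed Techniques.** The encoding of integers by polynomial Pell equations is due to Denef [7]. Pheidas and Zahidi [16] use it with a predicate for nonconstant polynomials. In Lemma 7.2, the closure of a certificate takes the place of that predicate. Borisov and Sapir [3] study the equations $\xi(t)=t^{(p)}$ under the name of quasi-fixed points. Counting over finite fields to constrain group actions on affine space is surveyed by Serre [18]. We know of no earlier statement of Theorem 7.3.

## 9 Conclusion & Future Work

For guard-free integer affine loops with one branch, polynomial labels replace equational invariants exactly when no eigenvalue is a unit of infinite order. Otherwise, whether they suffice for a given valid claim is undecidable. Over $\mathbb Q$ the dichotomy extends to lockstep executions of loops with nonsingular branches. Equational cuts restore completeness in all cases (Proposition 3.2), so a prover for DLp has good reason to search for them along with labels.

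We have not determined whether the absence of unit factors implies label-completeness beyond the three cases of Theorem 4.6(c). The general dichotomy over $\mathbb Z$ also remains open, as does the case of several branches with singular updates. Guards, and labels with integer division or conditionals, would need a separate analysis.

## A Other Propositions and Proofs

*Proof of Proposition 3.2.* The polynomials $f\circ w$ with $w\in S$ have degree at most $\deg f$. So their span is finite-dimensional, and a basis can be computed by closing $\{f\}$ under composition with the $F_i$. Let $\psi$ say that all basis elements vanish. The claim is valid exactly when $\sigma_0$ satisfies $\psi$ identically, which is decidable. Moreover, $\psi$ implies $f=0$ and is preserved by each $F_i$.

For a valid claim, cut on $\sigma_0:\psi$ and close the first premise by (Ter). Apply (Sub) to the second premise to reach
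$$\iota:\psi\ \Rightarrow\ \iota:[L](f=0),\qquad \iota=(t_1,\dots,t_n).$$
Unfold $L$. The exit leaf closes by (Ter). At the leaf for $F_i$, cut on $F_i\circ\iota:\psi$ and close the first premise by (Ter). In the second premise, weaken away $\iota:\psi$ and apply (Sub). This gives a bud identical to the displayed sequent. The dynamic formula progresses on every cycle. ∎

*Proof of Lemma 4.2.* Suppose $\mathcal F$ is a certificate. Use (Sub) to pass from $\sigma_0$ to a member of $\mathcal F$, and unfold $L$. Close the exit leaf by (Ter). At each other leaf, use (Sub) to return to $\mathcal F$, and continue until a member repeats on the branch. The resulting tree is finite, and its single trace progresses on every cycle.

Conversely, take a cut-free proof, and let $O$ be the finite set of labeled formulas in it. Put $O_0=O$. Let $O_{j+1}$ consist of those formulas of $O$ that are an instance of some $\mu\in O$ such that either

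- $\mu$ has no modality and is valid, or
- $\mu$ has a modality and all its successors lie in $O_j$.

These sets decrease and stabilize at a set $O_\infty$. Each is closed under taking instances within $O$. The *rank* of a formula of $O\setminus O_\infty$ is the least $j$ for which it is not in $O_j$. Call a node *bad* if none of its formulas lies in $O_\infty$.

A bad node is not closed by (Ter). Indeed, if $\cdot\Rightarrow\sigma_1:(f=0),\dots,\sigma_m:(f=0)$ is valid, then $\prod_l f\circ\sigma_l$ vanishes at all parameter values in $R$. So one factor is the zero polynomial, and the corresponding formula lies in $O_\infty$.

Every other rule applied at a bad node has a bad premise:

- If the target of $([\alpha]R)$ or $([\downarrow])$ has rank $j$, then one of its successors is not in $O_{j-1}$. Choose that premise. The rank of the target strictly decreases.
- For (Sub), each formula of the premise has rank at most that of its instance in the conclusion.
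- Weakening and contraction introduce no new formula in the premise.

If the root were bad, these choices and the back-links would give an infinite path. Along every trace on it, ranks would never increase, and they would decrease at every progressive step. No trace could progress infinitely often, a contradiction. So the root formula lies in $O_\infty$.

Now consider the set of all instances of members of $O_\infty$. Its members without modalities are valid. It is closed under successors, because successors commute with substitution. Unfolding $L$ therefore shows that
$$\{\sigma\mid \sigma:[L](f=0)\text{ lies in }O_\infty\}$$
is a certificate. ∎

*Proof of Lemma 6.3.* Let $K$ be a finite Galois extension of $\mathbb Q$ over which $\Theta$ is diagonalizable, with Galois group $\mathfrak G$ and ring of integers $\mathcal O$. The weights generate the character group $\Lambda$ of $\Theta$, which is free abelian. Let $\Lambda_+$ be the monoid they generate. It is stable under $\mathfrak G$, and $(g\chi)(\theta)=g(\chi(\theta))$ for $\theta\in\Theta(\mathbb Q)$. Call a homomorphism $w:\Lambda\to\mathbb Z$ *nonnegative* if $w\ge0$ on $\Lambda_+$.

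*Step 1: factoring the eigenvalues.* Let $\mathfrak p$ range over the finitely many primes of $\mathcal O$ that divide an eigenvalue of some $\theta_i$. The maps $w_{i\mathfrak p}(\chi)=\operatorname{ord}_{\mathfrak p}\chi(\theta_i)$ are nonnegative. By hypothesis, their sum $w_*$ is at least $1$ on every nontrivial weight. Hence every homomorphism $w:\Lambda\to\mathbb Z$ is a difference of nonnegative ones:
$$w=(w+Nw_*)-Nw_*\qquad\text{for large }N.$$

Let $c$ be the class number of $K$, and let $\varpi_{\mathfrak p}$ generate $\mathfrak p^c$. For each $i$, the map
$$\chi\mapsto\chi(\theta_i)^c\prod_{\mathfrak p}\varpi_{\mathfrak p}^{-w_{i\mathfrak p}(\chi)}$$
is a homomorphism $\Lambda\to\mathcal O^\times$. Using a basis of $\Lambda$, write it as a product of maps $\chi\mapsto\varepsilon^{w(\chi)}$ with $\varepsilon$ a unit. Each of these equals $\varepsilon^{w'(\chi)}(\varepsilon^{-1})^{w''(\chi)}$ with $w',w''$ nonnegative, and $\varepsilon^{-1}\in\mathcal O$.

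Collect the factors for all $i$, padding with $1$. We obtain nonnegative $w_1,\dots,w_l$ and nonzero $a_{ij}\in\mathcal O$ with
$$\chi(\theta_i)^c=\prod_{j=1}^l a_{ij}^{\,w_j(\chi)}\qquad\text{for all }\chi\in\Lambda\text{ and all }i.\tag{2}$$

*Step 2: the label.* Let $(\omega_k)$ be a $\mathbb Z$-basis of $\mathcal O$. Put $y_j=\sum_k t_{jk}\,\omega_k$, with parameters $t_{jk}$. Let $\mathfrak G$ act on $K[t]$ through the coefficients. For $\chi\in\Lambda_+$ define
$$m_\chi(t)=\prod_{j=1}^l\ \prod_{g\in\mathfrak G}g(y_j)^{\,w_j(g^{-1}\chi)}.$$
This is a polynomial, since all exponents are nonnegative. It satisfies $m_{\chi\chi'}=m_\chi m_{\chi'}$ and $g(m_\chi)=m_{g\chi}$.

Let $E_\chi$ be the projection onto the eigenspace of the weight $\chi$, and put
$$\tau(t)=\sum_{\chi\text{ a weight}}m_\chi(t)\,E_\chi.$$
Since $g(E_\chi)=E_{g\chi}$, the coefficients of $\tau$ are rational. At the integer point $t^0$ where all $y_j=1$, we have $\tau(t^0)=I$.

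*Step 3: the substitutions.* Let $C_i$ be the nonsingular integer matrix that multiplies each $y_j$ by $a_{ij}$. By (2), this substitution multiplies $m_\chi$ by
$$\prod_{g\in\mathfrak G}g\big((g^{-1}\chi)(\theta_i)^c\big)=\chi(\theta_i)^{c|\mathfrak G|}.$$
So $\tau(C_it)=\theta_i^h\tau(t)$ with $h=c|\mathfrak G|$.

*Step 4: the equations.* Let $f$ be a polynomial on matrices. Expand $f(\sum_\chi z_\chi E_\chi)$, and group the monomials in the $z_\chi$ by the product of their characters. This gives constants $c_\mu$, for $\mu\in\Lambda_+$, with
$$f(\theta)=\sum_\mu c_\mu\,\mu(\theta)\quad(\theta\in\Theta),\qquad f(\tau(t))=\sum_\mu c_\mu\,m_\mu(t).$$
If $f$ vanishes on $\Theta$, then all $c_\mu$ vanish by linear independence of characters. Hence $f(\tau(t))=0$. ∎

*Proof of Lemma 7.1.* Adjoin $s$ with $s^2=u^2-1$. The pairs $(\pm U_k(u),V_k(u))$ are the coefficient pairs of the elements $\pm(u+s)^k$. This set is closed under changing the sign of the first component and under multiplication by $u+s$.

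We use induction on the total degree of $b$. If $b=0$, then $a=\pm1$. Otherwise the equation shows that the leading homogeneous parts of $a$ and $ub$ agree up to sign. After changing the sign of $a$ if necessary, $\deg(ub+a)=\deg u+\deg b$. Since
$$(ub-a)(ub+a)=b^2-1,$$
the polynomial $b'=ub-a$ is zero or has smaller degree than $b$. Put $a'=ua-(u^2-1)b$. Then $a'+b's=(a+bs)(u-s)$, so $(a',b')$ is again a solution. Apply the induction hypothesis to it, and multiply by $u+s$. ∎
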